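# On comparison of experts who forecast in different orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two experts give probabilistic forecasts on the same infinite list of questions, each in his own fixed order. A tester sees the answers and the forecasts actually made, and wants to identify an expert who knows the true distribution. Kavaler and Smorodinsky showed that an error-free and reasonable test exists when the order is common. For questions with countable answer sets, we prove that such a test exists if and only if the two orders come within a bounded number of bits of each other infinitely often. Otherwise no test beats a coin toss in the worst case, even when the two theories are mutually singular and one is true.

For binary questions we find, up to a bounded term, the log-likelihood lead that guarantees recognition of the true expert. It is the number of disjoint infinite paths that leave the questions covered so far, in the graph of pairs that the experts order oppositely. If binary forecasts are bounded away from 0 and 1, a change of order with sublogarithmic displacement is harmless, whereas any superlogarithmic allowance permits failure. Experts who locate one real number by adaptive interval questions can always be compared.

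*Keywords:* forecasting, testing, prequential principle, Menger's theorem. *JEL:* C12, C53, C70, D83.

## 1. Introduction

A tester who sees only realized forecasts cannot screen a single strategic expert (Sandroni, 2003; Shmaya, 2008). With two experts she does much better. Kavaler and Smorodinsky (2019a), henceforth KS, construct an essentially unique test with the following properties.

**Non-counterfactual** - The verdict uses only the outcomes and the forecasts that were actually issued.

**Error-free** - An expert who knows the true distribution almost surely does not lose.

**Reasonable** - On any event that the true expert deems possible and his rival rules out, the true expert wins with positive probability.

Their test follows the likelihood ratio of the two theories. The tester can compute this ratio because both experts answer the same question, on the same data, at every date.

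Experts often do not work this way. Economic series reach different forecasters with different delays. One demographer proceeds by calendar year and another by cohort. Two generative models may scan the same data in different orders. In each case every question is eventually forecast by both experts, before they learn its answer. Does this suffice for a comparison?

Here is the difficulty. Let the answers be $\omega_1,\omega_2,\ldots\in\{-1,1\}$, and let experts 0 and 1 use the orders

$$1,3,2,5,4,7,6,\ldots\qquad\text{and}\qquad 2,1,4,3,6,5,\ldots \tag{1}$$

Expert 0 announces a fair coin on the odd questions and calls every even one correctly. Expert 1 does the reverse. One explanation is that both know the products $\omega_1\omega_2,\ \omega_3\omega_4,\ldots$ and nothing else. Another is that both know $\omega_2\omega_3,\ \omega_4\omega_5,\ldots$, and that expert 1 also knows $\omega_1$. In the first explanation they hold the same theory. In the second, expert 1 is one bit ahead. The two records look alike, however long the tester waits.

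We show that, for fixed orders, this is the only obstacle to comparison, and we determine how much it can hide.

### 1.1. Results

Pause each expert at some date of his own. Call a question a *straggler* if one expert has passed it and the other has not reached it. Weigh a question by the binary logarithm of its number of possible answers, which may be countably infinite. The *width* of the two orders is the lower limit of the total weight of the stragglers as both dates grow.

Our main result is a dichotomy (Theorem 3). If the width is finite, there is a non-counterfactual, error-free and reasonable test. If it is infinite, there are two lotteries over mutually singular pairs of theories that generate exactly the same distribution of records. Expert 0 is true in one lottery and expert 1 in the other.

Behind the dichotomy is a threshold. We define a finite-date version of the width. Whenever it is finite at each date, an error-free test recognizes a true expert whose log-likelihood lead exceeds it by a diverging amount (Theorem 1). For binary questions, every error-free test misses some true expert whose lead equals it at all dates (Theorem 2). In a simple example, a lead of a quarter of a bit per question stays invisible forever.

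Two further results mark the scope of the dichotomy. For binary questions asked one at a time, with forecasts bounded away from 0 and 1, comparison is possible if question $q$ is displaced by $o(\log q)$ positions. It can fail under any superlogarithmic bound on the displacement (Theorem 4). If the experts instead narrow down one real number by interval questions, which may depend on earlier answers, comparison is always possible (Theorem 5).

### 1.2. Related literature

The comparison of experts was initiated by Al-Najjar and Weinstein (2008) and Feinberg and Stewart (2008). Our axioms, and the case of a common order, are due to KS. Kavaler and Smorodinsky (2019b) give a finite-time counterpart. All these papers assume a common order of questions. Olszewski and Sandroni (2009) study the manipulation of comparative tests by uninformed experts. In our negative results one expert knows the truth and reports it.

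Restricting attention to realized forecasts is Dawid's (1984) prequential principle. It is costly when testing a single expert, as one sees by contrasting Dekel and Feinberg (2006) with Shmaya (2008). By KS it costs nothing when comparing two experts who share an order. We compute its cost when they do not.

Henzi and Ziegel (2022) and Choe and Ramdas (2024a) give sequential comparisons of scores, including for forecasts issued ahead of time. Choe and Ramdas (2024b) transfer evidence from a coarser filtration to a finer one. In our setting neither expert's filtration need contain the other's. Uneven data arrival is discussed by Wallis (1986), models with different scanning orders by Uria, Murray and Larochelle (2014), and the effect of tokenization on likelihood by Cao and Rimell (2021). We know of no earlier characterization of the orders that permit comparison.

We borrow three ideas. The normalization of our statistic is the reciprocal importance sampling identity (Gelfand and Dey, 1994). The duality between disjoint infinite paths and finite separators goes back to Menger's theorem and Halin (1965). Pairing an infinite sequence in two ways is the device often called the Eilenberg swindle.

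### 1.3. Why not ask for the whole theory?

A tester who holds both complete theories can rewrite them in a common order and apply the test of KS. The rewriting requires forecasts after histories that never occurred. A track record does not contain these, and an expert who has already seen the answers cannot be trusted to supply them. Our negative results say when track records alone are not enough.

## 2. Model

The questions are $q=1,2,\ldots$. Question $q$ has a finite or countably infinite answer set $\Omega_q$ with at least two elements. A *binary* question has $\Omega_q=\{-1,1\}$. A realization is a point $\omega\in\Omega=\prod_q\Omega_q$.

For a finite set $X$ of questions, $\omega_X\in\Omega_X$ denotes the answers in $X$, and $P(\omega_X)$ their probability under a measure $P$. The *weight* of $X$ is $c(X)=\log|\Omega_X|\in[0,\infty]$. We write $\log$ for the logarithm to base 2.

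Expert $i\in\{0,1\}$ has an *agenda* $d_i$, known to the tester. It assigns each question a date in $\{1,2,\ldots\}$, with finitely many questions per date. Put

$$S_i^n=\{q: d_i(q)\le n\},\qquad S_i^0=\emptyset .$$

At his date $n$, expert $i$ knows the answers in $S_i^{n-1}$ and announces a joint distribution for the answers in $S_i^n\setminus S_i^{n-1}$. A *forecasting strategy* specifies this announcement after every history. It induces a probability measure $P_i$ on $\Omega$, his *theory*, and every measure arises in this way. The experts do not see each other's forecasts, which could reveal answers prematurely.

### 2.1. Comparison test

The *record* consists of $\omega$ and the two sequences of forecasts made along $\omega$.

**Definition 1.** A *test* is a Borel function $T$ from records to $\{0,\frac12,1\}$. The value $i$ names expert $i$, and $\frac12$ is inconclusive.

Thus all tests in this paper are non-counterfactual. To construct one, we will say when expert 1 *prevails*, and define the same for expert 0 by exchanging roles. The verdict is $i$ if only expert $i$ prevails, and $\frac12$ otherwise. Our negative results assume no such symmetry.

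### 2.2. Desired properties

The next two definitions are those of KS. Each must hold for all pairs of strategies and both values of $i$.

**Definition 2.** $T$ is *error-free* if $P_{1-i}(T=i)=0$.

**Definition 3.** $T$ is *reasonable* if $P_i(E)>0$ and $P_{1-i}(E)=0$ imply $P_i(E\cap\{T=i\})>0$, for every Borel set $E\subseteq\Omega$.

### 2.3. The width of two agendas

A set $S$ is *visible* to expert $i$ if $S_i^{n-1}\subseteq S\subseteq S_i^n$ for some $n$. For such a set the tester can compute $P_i(\omega_S)$ from the record, using a marginal of the last forecast. A visible set either contains or is contained in any given $S_i^m$.

The *stragglers* at the pair of dates $(a,b)$ form the finite set

$$X(a,b)=\{q:\ (d_0(q)-a)(d_1(q)-b)<0\}.$$

**Definition 4.** The *width* of the agendas is $w=\liminf_{a,b\to\infty}c(X(a,b))$. The *width at date $n$ of expert $i$* is

$$w_i(n)=\min\{c(S\triangle S'):\ S\supseteq S_i^n\text{ visible to }i,\ \ S'\text{ visible to }1-i\}.$$

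The minimum exists because finite weights are logarithms of integers.

**Lemma 1.**

(a) If $S_0^{a-1}\subseteq S\subseteq S_0^a$ and $S_1^{b-1}\subseteq S'\subseteq S_1^b$, then $S\triangle S'\supseteq X(a,b)$. Equality holds for $S=D\cup S_0^{a-1}$ and $S'=D\cup S_1^{b-1}$, where $D=S_0^a\cap S_1^b$.

(b) If $(S,S')$ attains $w_i(n)<\infty$ and $S_{1-i}^m\subseteq S_i^n$, then $S_{1-i}^m\subseteq S'$.

(c) For each $i$, the sequence $w_i(n)$ is nondecreasing and tends to $w$.

All lemmas are proved in the Appendix.

## 3. The averaged derivative test

When discussing whether expert 1 prevails, we write $P=P_0$, $Q=P_1$ and $L(X)=Q(\omega_X)/P(\omega_X)$. A positive number divided by zero is $\infty$.

We use Ville's inequality: a nonnegative supermartingale with initial mean at most 1 ever exceeds $x$ with probability at most $1/x$. In particular, it is almost surely bounded. We also use a standard fact, which underlies the test of KS.

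**Lemma 2.** Take a refining sequence of countable partitions that generates the Borel sets. Let $L_n$ be the ratio of the $Q$-probability to the $P$-probability of the $n$th cell containing $\omega$. Then $L_n$ is a nonnegative $P$-supermartingale with mean at most 1. If $P(E)=0$, then $L_n\to\infty$ $Q$-almost surely on $E$.

Assume that all the numbers $w_i(n)$ are finite. This holds if all answer sets are finite, and also if $w<\infty$. By Lemma 1(b), we can choose dates $n_1<n_2<\cdots$ and pairs $(S_k,S_k')$ attaining $w_0(n_k)$ such that

$$S_k\cup S_k'\subseteq S_0^{n_{k+1}}\cap S'_{k+1}. \tag{2}$$

These *checkpoints* depend only on the agendas. The tester can compute

$$Z_k=\frac{Q(\omega_{S_k'})}{|\Omega_{S_k\setminus S_k'}|\;P(\omega_{S_k})}. \tag{3}$$

Expert 1 prevails if all the numerators are positive and the geometric means $(Z_1\cdots Z_K)^{1/K}$ tend to infinity. We call the resulting test the *averaged derivative test*, $\overline{\mathcal D}$.

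The *lead* of expert $i$ is measured on the questions his rival has covered:

$$\Lambda_i(n)=\log\frac{P_i(\omega_{S_{1-i}^n})}{P_{1-i}(\omega_{S_{1-i}^n})}.$$

In general the tester cannot compute it.

### 3.1. What $\overline{\mathcal D}$ achieves

**Theorem 1.** Suppose that all $w_i(n)$ are finite. Then $\overline{\mathcal D}$ is error-free. For each $i$, it names expert $i$, $P_i$-almost surely, on the event

$$\Lambda_i(n)-w_{1-i}(n)\longrightarrow\infty .$$

If $w<\infty$, it is also reasonable.

*Proof.* By symmetry it suffices to study when expert 1 prevails. Put $C_k=S_k\cap S_k'$.

**Part 1 - $\overline{\mathcal D}$ is error-free.** Work under $P$ and define

$$U_k=\frac{P(\omega_{C_k})}{|\Omega_{S_k\setminus C_k}|\,P(\omega_{S_k})}.$$

Given $\omega_{C_k}$, each extension to $S_k$ of positive probability contributes $1/|\Omega_{S_k\setminus C_k}|$ to the mean of $U_k$. Hence $\mathbb E_P[U_k\mid\omega_{C_k}]\le1$. By (2), the variables $U_1,\ldots,U_{k-1}$ are functions of $\omega_{C_k}$. So $U_1\cdots U_K$ is a supermartingale.

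Since $Q(\omega_{S_k'})\le Q(\omega_{C_k})$, we have $Z_k\le L(C_k)U_k$. Apply Ville's inequality to $L(C_k)$ and to $U_1\cdots U_K$. For $x\ge1$ this gives

$$P\big((Z_1\cdots Z_K)^{1/K}>x^2\text{ for some }K\big)\le 2/x. \tag{4}$$

Thus expert 1 prevails with $P$-probability zero.

**Part 2 - A sufficient lead is recognized.** Work under $Q$. By Part 1, expert 0 almost surely does not prevail. Define

$$V_k=\frac{Q(\omega_{C_k})}{|\Omega_{S_k'\setminus C_k}|\,Q(\omega_{S_k'})},\qquad W_k=\frac{L(S_0^{n_k})}{L(S_k)},$$

with $W_k=0$ if $P(\omega_{S_k})=0$. As above, $\mathbb E_Q[V_k\mid\omega_{C_k}]\le1$. Where it is positive, $W_k$ is the ratio of the conditional $P$- and $Q$-probabilities of $\omega_{S_k}$ given $\omega_{S_0^{n_k}}$. So its conditional $Q$-mean given $\omega_{S_0^{n_k}}$ is also at most 1. By (2), the products $V_1\cdots V_K$ and $W_1\cdots W_K$ are both supermartingales, and are therefore bounded almost surely.

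If $P(\omega_{S_k})=0$ for some $k$, expert 1 prevails. Otherwise, using $Q(\omega_{C_k})\ge Q(\omega_{S_k})$,

$$Z_k=\frac{2^{-w_0(n_k)}\,Q(\omega_{C_k})}{V_k\,P(\omega_{S_k})}\ \ge\ \frac{2^{-w_0(n_k)}L(S_k)}{V_k}\ =\ \frac{2^{\Lambda_1(n_k)-w_0(n_k)}}{V_kW_k}.$$

On the stated event the geometric means of the last numerators diverge. The products of the denominators are bounded, so expert 1 prevails.

**Part 3 - Finite width.** If $P(E)=0$, Lemma 2 gives $\Lambda_1(n)\to\infty$ $Q$-almost surely on $E$. Since $w_0(n)\le w<\infty$, Part 2 applies. ∎

**Remark 1.** There is a version that decides in finite time. For $0<\alpha<1$, stop when either expert's geometric mean exceeds $4/\alpha^2$ and name that expert. By (4), a true expert loses with probability at most $\alpha$. On the event in Theorem 1, the procedure stops almost surely.

### 3.2. The optimality of $\overline{\mathcal D}$

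In this subsection all questions are binary. We first isolate the structure behind example (1).

**Definition 5.** A *chain* is an infinite sequence $K_1,K_2,\ldots$ of disjoint finite sets of questions, called *cells*, each of odd size and each with an *owner* in $\{0,1\}$. Owners alternate along the chain. The owner of a cell forecasts all its questions strictly later than all questions in the adjacent cells. The chain *belongs* to the owner of $K_1$. It is *thin* if all its cells are singletons.

In (1), the sequence $\{1\},\{2\},\{3\},\ldots$ is a thin chain that belongs to expert 1. The next lemma shows that the width counts chains, and that one family of chains serves all dates.

**Lemma 3.** For each $i$ there is a family of disjoint thin chains, all belonging to $i$, such that for every $n$ exactly $w_{1-i}(n)$ of them start in $S_{1-i}^n$.

Now fix any family of disjoint chains. We build theories from it, allowing for noise that will be needed in Section 5.

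Give each cell $K$ an accuracy $p_K\in(\frac12,1]$, where $p_K=1$ is allowed only for singletons. For $z=\pm1$, let $\nu_K^z$ make the answers in $K$ independent, each equal to $z$ with probability $p_K$. Put $\nu_K=\frac12(\nu_K^{1}+\nu_K^{-1})$. Let $m_K$ be the majority answer in $K$, and let

$$e_K=\nu_K^z(m_K\ne z),\qquad \gamma=\sum_K e_K .$$

The construction is *noiseless* if every $p_K=1$, in which case $\gamma=0$.

There are three *scenarios*, indexed by $0,\frac12,1$. In scenario $\frac12$, each chain is grouped as

$$(K_1,K_2),\ (K_3,K_4),\ldots$$

In scenario $i\in\{0,1\}$, the chains belonging to $i$ are instead grouped as

$$(K_1),\ (K_2,K_3),\ (K_4,K_5),\ldots,$$

and their first cells are called *lone*. The other chains keep the first grouping. Each group receives a sign $\theta=\pm1$.

Given the signs, both experts regard different groups as independent. They regard questions outside the chains as independent fair coins. On a cell $K$ that he does not own, an expert uses the distribution $\nu_K$. On a cell that he owns he uses $\nu_K^{z_K}$, where his *guess* is

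$$z_K=\begin{cases}\theta\, m_{K'},&K\text{ is grouped with }K',\\ \theta,&K\text{ is lone.}\end{cases}$$

This is a valid strategy, since he sees all of $K'$ before he forecasts any of $K$.

Finally, draw the signs independently and uniformly. Then draw $\omega$ from $P_i$ in scenario $i\in\{0,1\}$, and from $P_0$ in scenario $\frac12$.

**Lemma 4.** Suppose that $\gamma<\infty$.

(a) There is a distribution $\lambda$ on records such that, in each scenario, the distribution of the record is within $\gamma$ of $\lambda$ in total variation.

(b) If infinitely many chains belong to $i$, then in scenario $i$ the two theories are mutually singular for every choice of signs.

(c) In the noiseless case, $P_0=P_1$ in scenario $\frac12$. In scenario $i$, the lead $\Lambda_i(n)$ is $P_i$-almost surely the number of lone cells in $S_{1-i}^n$.

**Theorem 2.** Suppose that all questions are binary. For every error-free test $T$ and each $i$, there are strategies such that, $P_i$-almost surely,

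$$\Lambda_i(n)=w_{1-i}(n)\ \text{ for all }n,\qquad\text{and}\qquad T=\tfrac12 .$$

*Proof.* Apply the noiseless construction to the chains of Lemma 3. In scenario $\frac12$ the theories coincide, so an error-free test is almost surely inconclusive. By Lemma 4(a), it is also almost surely inconclusive in scenario $i$. Hence $P_i(T=\frac12)=1$ in that scenario for some choice of signs. The lead is given by Lemmas 3 and 4(c). ∎

**Example 1.** There are two binary series, $x$ and $y$. At date $t$, expert 0 forecasts $(x_t,y_t)$ and expert 1 forecasts $(x_{2t-1},x_{2t},y_t)$. Then

$$w_0(n)=\min_{a\ge n,\ b\ge0}\big(|a-2b|+|a-b|\big)+O(1)=n/2+O(1).$$

By date $n$ expert 0 has covered $2n$ questions. So $\overline{\mathcal D}$ recognizes a true expert 1 whose asymptotic lead exceeds a quarter of a bit per question. No error-free test can guarantee this at a quarter of a bit.

## 4. Ideal tests

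The most favorable case for a tester is that of mutually singular theories. Adapting a term of KS, call a test *ideal on singular pairs* if $P_0\perp P_1$ implies $P_i(T=i)=1$ for both $i$.

Every reasonable test has this property. Indeed, take $E$ with $P_i(E)=1$ and $P_{1-i}(E)=0$, and apply Definition 3 to $E\cap\{T\ne i\}$.

**Theorem 3.** For any two agendas, with finite or countable answer sets, the following are equivalent.

(i) The width $w$ is finite.

(ii) An error-free and reasonable test exists.

(iii) Some test is ideal on singular pairs.

(iv) Some test satisfies $P_i(T=i)>\frac12$ for both $i$ whenever $P_0\perp P_1$.

If they fail, there are two lotteries over pairs of strategies with mutually singular theories that yield the same distribution of records, with expert 0 true in the first and expert 1 true in the second.

*Proof.* Theorem 1 gives (i)$\Rightarrow$(ii). We have just seen (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(iv) is immediate. Suppose now that $w=\infty$.

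Assume first that all questions are binary. Lemmas 1(c) and 3 give infinitely many disjoint thin chains belonging to expert 1. Split them into two infinite families and delete the first cell of each chain in one family. Now infinitely many chains belong to each expert. By Lemma 4, the noiseless scenarios 0 and 1 are the required lotteries.

For general answer sets, put $b_q=\lfloor\log|\Omega_q|\rfloor$ if $\Omega_q$ is finite and $b_q=q$ otherwise. Identify a subset of $\Omega_q$ with $\{-1,1\}^{b_q}$, and treat $q$ as $b_q$ binary questions with the same dates as $q$. For nonempty $X=X(a,b)$, the number of binary stragglers is

$$\sum_{q\in X}b_q\ \ge\ \min\{c(X)/2,\ \min X\}.$$

As $a,b\to\infty$ we have $c(X)\to\infty$, and $X$ eventually avoids every fixed finite set. So the binary model has infinite width. Its lotteries are also lotteries in the original model, with forecasts chosen arbitrarily after histories outside the selected subsets.

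Let $\lambda$ be the common distribution of records. For any test there is an $i$ with $\lambda(T=i)\le\frac12$. Some choice of signs in scenario $i$ then has $P_i(T=i)\le\frac12$, so (iv) fails. ∎

**Example 2.** Two series $x$ and $y$ take values in fixed countable sets. Expert 0 forecasts $(x_t,y_t)$ at date $t$. Expert 1 receives $y$ with a delay of $\ell$ periods, and so forecasts $(x_t,y_{t-\ell})$ at date $t$.

The stragglers at $(a,b)$ are the $x_t$ with $t$ strictly between $a$ and $b$, and the $y_t$ with $t$ strictly between $a$ and $b-\ell$. For $\ell\le2$ the width is zero. For $\ell=3$ and large dates there is always a straggler, and it can be a single term of either series.

With a delay of three periods, therefore, the experts can be compared if and only if at least one series has a finite answer set. If both are unbounded counts, this fixed delay already defeats every test.

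## 5. Cautious experts

The theories in Theorems 2 and 3 make some predictions with certainty. We now ask what happens when forecasts must stay away from certainty.

In this section questions are binary and are forecast one at a time. We number them so that $d_0(q)=q$ and $d_1$ is a permutation. A strategy is *cautious* if, for some $\delta>0$, all its forecasts lie in $[\delta,1-\delta]$. The tester need not know $\delta$.

**Theorem 4.**

(a) If $|d_1(q)-q|=o(\log q)$, some test is error-free and reasonable for all pairs of cautious strategies.

(b) Let $h\ge2$ be nondecreasing, with $h(q)/\log q\to\infty$. There is a permutation $d_1$ with $|d_1(q)-q|\le h(q)$ that has the following property. For every test $T$ and all $\varepsilon,\eta\in(0,\frac12)$, there are strategies with all forecasts in $[\frac12-\varepsilon,\frac12+\varepsilon]$ such that $P_0\perp P_1$ and $P_i(T=i)\le\frac12+\eta$ for some $i$.

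*Proof.* **Part 1 - Sublogarithmic displacement.** Let

$$D(n)=1+\max\{|d_1(q)-q|:\ \min(q,d_1(q))\le n\}.$$

Then $D(n)=o(\log n)$ and $S_i^n\subseteq S_{1-i}^{n+D(n)}$. Set $n_1=1$ and $n_{j+1}=n_j+D(n_j)$. Since $D(n)=O(\sqrt n)$, we have $n_j=O(j^2)$, and hence $n_{j+1}-n_j=o(\log j)$.

Put $E_j=S_0^{n_j}$ for even $j$ and $E_j=S_1^{n_j}$ for odd $j$. These sets increase. Define $Z_k$ by (3), with $S_k'=E_{2k+1}$ and $S_k=E_{2k+2}$. This time expert 1 prevails if the *arithmetic* means of the $Z_k$ tend to infinity.

For $\mu\in\{P,Q\}$ let

$$U_k^\mu=\frac{\mu(\omega_{E_{2k+1}})}{2^{\,n_{2k+2}-n_{2k+1}}\ \mu(\omega_{E_{2k+2}})}.$$

Then

$$Z_k=L(E_{2k+1})\,U_k^P=L(E_{2k+2})\,U_k^Q. \tag{5}$$

A cautious theory gives every cylinder positive probability, so $\mathbb E_\mu[U_k^\mu\mid\omega_{E_{2k+1}}]$ is exactly 1. Caution also gives

$$U_k^P\le\frac{P(\omega_{E_{2k}})}{P(\omega_{E_{2k+2}})}\le k^{o(1)},\qquad U_k^Q\le\frac{Q(\omega_{E_{2k+1}})}{Q(\omega_{E_{2k+3}})}\le k^{o(1)},$$

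because each ratio is the reciprocal of a product of $o(\log k)$ forecasts. So $\sum_k(U_k^\mu-1)/k$ is an $L^2$-bounded $\mu$-martingale. By Kronecker's lemma, the arithmetic means of $U_k^\mu$ tend to 1, $\mu$-almost surely.

Under $P$ the ratios $L(E_j)$ are bounded. The first equality in (5) then shows that expert 1 almost surely does not prevail. On a $P$-null event, $L(E_j)\to\infty$ $Q$-almost surely. The second equality shows that he prevails there. The argument for expert 0 is symmetric.

**Part 2 - Superlogarithmic displacement.** Take blocks $B_1,B_2,\ldots$ of sizes $N_1=N_2=1$ and $N_j=\lfloor h(j-2)/2\rfloor$ for $j\ge3$. The experts traverse the blocks in the orders (1), and use a common order within each block.

For $j\ge2$, a question $q\in B_j$ satisfies $q\ge j-1$. It is displaced by $N_{j-1}+N_{j+1}\le h(j-1)\le h(q)$ positions. The question in $B_1$ is displaced by one position.

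Let $s_j$ be the least odd integer that is at least $\varepsilon^{-2}\ln(j+1)$. Since $N_j/s_j\to\infty$, we can choose $j_1<j_2<\cdots$ of alternating parity such that

$$N_j\ge r s_j\ \text{ for all } j\ge j_r,\qquad \sum_r 1/j_r\le\eta .$$

We can therefore form disjoint chains, the $r$th of which has one cell of size $s_j$ in each block $B_j$ with $j\ge j_r$. Expert 0 owns the cells in even blocks and expert 1 those in odd blocks. Infinitely many chains belong to each expert.

Give every cell accuracy $\frac12+\varepsilon$. All forecasts then lie in the required interval. By Hoeffding's inequality, a cell in $B_j$ has $e_K\le e^{-2\varepsilon^2s_j}\le(j+1)^{-2}$. Hence $\gamma\le\sum_r1/j_r\le\eta$. Choose $i$ with $\lambda(T=i)\le\frac12$ and apply Lemma 4(a,b) to scenario $i$. ∎

Caution does change the answer. If the blocks in Part 2 have sizes $N_j\to\infty$ with $N_j=o(\log j)$, they contain infinitely many disjoint thin chains belonging to each expert. By Lemma 4, unrestricted experts cannot be compared. By Theorem 4(a), cautious experts can.

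## 6. Adaptive questions

We now let the questions depend on earlier answers, in a setting where there is only one unknown, a number $\omega\in[0,1]$.

An *interval agenda* is a refining sequence of countable partitions of $[0,1]$ into intervals, possibly degenerate. It starts with the trivial partition, and the cells containing any given point shrink to that point. Expert $i$ holds a Borel probability measure $P_i$. At each date he announces the conditional probabilities of the children of the cell containing $\omega$, arbitrarily if that cell is null. Definitions 1–3 apply as before.

For instance, one expert may forecast decimal digits while the other forecasts continued fraction coefficients. The two need not share any cell other than $[0,1]$.

**Theorem 5.** For any two interval agendas, an error-free and reasonable test exists.

*Proof.* Let $I_n$ be expert 0's $n$th cell containing $\omega$. Call a cell $J$ of expert 1 *discarded* if its parent contains $\omega$ and $J$ does not. Discarded cells are disjoint. The record determines their $Q$-probabilities, and also $Q(\{\omega\})$ as a limit. So the tester can compute

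$$v_n=Q(\{\omega\})+\sum_{J\subseteq I_n,\ J\text{ discarded}}Q(J)\ \le\ Q(I_n).$$

Expert 1 prevails if $\sup_n v_n/P(I_n)=\infty$, with $0/0=0$. By Lemma 2 this has $P$-probability zero, so the test is error-free.

We claim that for every $n$th cell $I$ of expert 0 and every $\varepsilon\in(0,1)$,

$$Q\{\omega\in I:\ v_n<\varepsilon Q(I)\}\le4\varepsilon Q(I). \tag{6}$$

A cell of expert 1 that contains $\omega$ is the union of $\{\omega\}$ and discarded cells. Thus $v_n$ counts the full mass of every cell that lies in $I$ and whose parent contains $\omega$. If $I=[0,1]$, then $v_n=1$ and (6) is trivial. Assume otherwise.

Consider the cells of expert 1 that meet $I$ and also contain a point to its left. Any two of them intersect. So there is at most one at each level, and they are nested. Let $G_m$ be the union of those children of the level-$m$ such cell that lie in $I$.

For $\omega\in G_m$ we have $v_n\ge Q(G_0\cup\cdots\cup G_m)$. Hence the points of $\bigcup_mG_m$ with $v_n<\varepsilon Q(I)$ have total mass at most $\varepsilon Q(I)$. The same holds on the right.

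These two families cover the interior of $I$, because every interior point has a first cell contained in $I$. Each endpoint contributes at most $\varepsilon Q(I)$, since $v_n\ge Q(\{\omega\})$. This proves (6).

Summing over $I$ gives $Q(v_n\ge\varepsilon Q(I_n))\ge1-4\varepsilon$ for every $n$. So this event occurs infinitely often with probability at least $1-4\varepsilon$. Letting $\varepsilon\to0$, we obtain $\limsup_n v_n/Q(I_n)>0$ $Q$-almost surely.

On a $P$-null event, $Q(I_n)/P(I_n)\to\infty$ $Q$-almost surely, so expert 1 prevails there. By symmetry the test is reasonable. ∎

The theorem does not extend to rectangles in the square. Read the two series of Example 1 as the binary digits of two coordinates. Each expert then narrows down a point by nested rectangles, and Theorem 3 rules out a reasonable test. The theories in its proof have infinitely many independent fair digits in each coordinate, so ambiguous expansions have probability zero.

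## 7. Existing tests

One might try to use the known tests unchanged, comparing the experts after equal numbers of questions. For questions asked one at a time, let

$$R_n=P_1(\omega_{S_1^n})/P_0(\omega_{S_0^n}).$$

The derivative test of KS would name expert 1 when $R_n\to\infty$. The test of Al-Najjar and Weinstein, in the form given by KS, would name him when $\liminf R_n>1$.

**Claim 1.** For the orders (1), which have finite width, neither test is reasonable.

*Proof.* Let $J$ be an infinite set of odd numbers with $|J\cap[1,n]|\le\frac12\log n$ for all $n$. Both experts regard the answers as independent. They give $\omega_q=1$ probability $1/q$ for even $q$ and probability $\frac12$ for odd $q$, except that expert 1 is certain that $\omega_q=1$ for $q\in J$. The theories are mutually singular.

For odd $n$ we have $S_0^n=\{1,\ldots,n\}$ and $S_1^n=\{1,\ldots,n-1,n+1\}$. Whenever $\omega_{n+1}=1$, this gives $R_n\le2\sqrt n/(n+1)$. By the Borel–Cantelli lemma this happens infinitely often, $P_1$-almost surely. So $\liminf R_n=0$, and neither test names the true expert. ∎

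The averaging in $\overline{\mathcal D}$ removes the effect of these occasional surprises among the stragglers.

## 8. Summary

For fixed agendas and countable answer sets, track records suffice to compare two experts exactly when the width is finite. For binary questions, the width at each date is also the amount of log-likelihood evidence that the difference in order can conceal.

Two problems remain open. For cautious experts we have located the critical scale of displacement, but have not characterized all comparable pairs of agendas. For adaptive questions we have settled only the case of intervals on a line.

## Appendix. Missing proofs

**Proof of Lemma 1.** (a) A question with $d_0(q)<a$ and $d_1(q)>b$ lies in $S\setminus S'$. One with the opposite inequalities lies in $S'\setminus S$. For the stated pair, a question in $S\setminus S'$ lies in $S_0^{a-1}\setminus D$, so it has $d_0(q)<a$ and $d_1(q)>b$. The other difference is symmetric.

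(b) Otherwise $S'\subsetneq S_{1-i}^m\subseteq S$. Replacing $S'$ by $S_{1-i}^m$ would strictly reduce the finite weight of $S\triangle S'$.

(c) Take $i=0$. Monotonicity is clear. By (a), $w_0(n)\le c(X(a,b))$ whenever $a>n$, so $\lim w_0(n)\le w$.

For the converse we may assume that all $w_0(n)$ are finite. Choose minimizing pairs, with associated dates $(a_n,b_n)$ as in (a). By (b), both sets of the pair eventually contain any given finite set, so $a_n,b_n\to\infty$. By (a), $w_0(n)\ge c(X(a_n,b_n))$. Hence $\lim w_0(n)\ge w$. ∎

**Proof of Lemma 2.** The supermartingale inequality follows by summing over the children of a cell that have positive $P$-probability. The bound on the mean follows in the same way.

Let $M=(P+Q)/2$, and let $p_n$ be the ratio of the $P$- and $M$-probabilities of the $n$th cell. By martingale convergence, $p_n\to dP/dM$ $M$-almost surely. This limit vanishes $M$-almost everywhere on $E$. Since $L_n=(2-p_n)/p_n$ and $Q\ll M$, the claim follows. ∎

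**Proof of Lemma 3.** Take $i=1$, and abbreviate $S^n=S_0^n$ and $w(n)=w_0(n)$, with $w(0)=0$.

Join two questions $q,q'$ by an edge if

$$(d_0(q)-d_0(q'))\,(d_1(q)-d_1(q'))<0 .$$

Each neighbor of $q$ precedes it in one of the agendas, so the graph is locally finite. A *ray* is a one-way infinite path. A set *blocks* $S^n$ if it meets every ray that starts in $S^n$.

*Step 1: the least size of a set that blocks $S^n$ is $w(n)$.*

Let $(S,S')$ attain $w(n)$. A question in $S\cap S'$ comes no later, in either agenda, than a question outside $S\cup S'$. So the two are not adjacent. Hence $S\triangle S'$ blocks $S^n$.

Conversely, let a finite set $X$ block $S^n$. Delete $X$, and let $U$ be the union of the remaining components that meet $S^n$. By König's lemma, an infinite connected locally finite graph has a ray from each vertex. Therefore $U$ is finite.

If $U$ is empty, then $X\supseteq S^n$, and the pair $(S^n,\emptyset)$ shows that $|X|\ge w(n)$. Otherwise put $a=\max_Ud_0$ and $b=\max_Ud_1$.

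Suppose that $d_0(q)<a$ and $d_1(q)>b$. Then $q$ is adjacent to any $u\in U$ with $d_0(u)=a$, and $q\notin U$. So $q\in X$. The symmetric argument gives $X(a,b)\subseteq X$.

Take the pair $(S,S')$ of Lemma 1(a) with $S\triangle S'=X(a,b)$. We have $S^n\setminus X\subseteq U\subseteq S'$. Hence $(S\cup S^n)\triangle S'\subseteq X$. The set $S\cup S^n$ equals $S$ or $S^n$, so it is visible to expert 0. Thus $|X|\ge w(n)$.

*Step 2: there are disjoint rays of which at least $w(n)$ start in $S^n$, for every $n$.*

For each $\ell\ge1$, create $w(\ell)-w(\ell-1)$ new vertices, the *sources of level $\ell$*, each adjacent to all of $S^\ell$. Fix $n$, and consider the finite graph on $S^n$, its neighboring questions, and the $w(n)$ sources of level at most $n$.

Let $Y$ be a set of vertices that meets every path from these sources to a question outside $S^n$. If $Y$ contains all these sources, then $|Y|\ge w(n)$. Otherwise let $\ell$ be the highest level of a source not in $Y$. Then $Y$ contains the $w(n)-w(\ell)$ sources of higher level. Its questions block $S^\ell$, because every ray leaves $S^n$. By Step 1 there are at least $w(\ell)$ of them, so again $|Y|\ge w(n)$.

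Menger's theorem states that, in a finite graph, the largest number of vertex-disjoint paths between two vertex sets equals the least size of a set meeting all such paths. It gives disjoint paths, one from each source of level at most $n$, that end outside $S^n$.

Now let $n\to\infty$. For a fixed source and a fixed length, local finiteness leaves finitely many possible initial segments of questions. In particular, the lengths of the paths from that source tend to infinity. Along a diagonal subsequence, every initial segment from every source stabilizes. After deleting the sources, the limits are disjoint rays. The ray of a level-$\ell$ source starts in $S^\ell$, as required.

*Step 3: the rays yield chains.*

Shorten each ray by always moving from the current vertex to its last neighbor on the ray. The result is a ray with the same start, in which nonconsecutive vertices are not adjacent.

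Write $q\to q'$ if $d_0(q)<d_0(q')$ and $d_1(q)>d_1(q')$. This relation is transitive and orients every edge. Two consecutive edges in the same direction would make nonconsecutive vertices adjacent. So the directions alternate. Each vertex thus comes after its neighbors on the ray in exactly one agenda, and we make that expert its owner. This gives a thin chain.

If expert 0 owns the first vertex, delete it. The second vertex has a smaller value of $d_0$, so the chain still starts in every $S^n$ in which it started before.

All chains now belong to expert 1, and at least $w(n)$ start in $S^n$. By Step 1, no more than $w(n)$ disjoint rays can start there. ∎

**Proof of Lemma 4.** (a) At any date, an expert's forecast is a product over cells and outside questions. On a cell $K$ it is obtained by conditioning $\nu_K$, or $\nu_K^{z_K}$ if he owns $K$, on the answers in $K$ that he has already seen. Hence the record is a Borel function of $\omega$ and the guesses $(z_K)$. This function is the same in all scenarios and for all signs.

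Define a reference distribution for $(\omega,(z_K))$ as follows. Independently across cells, draw $z_K$ uniformly and then $\omega_K$ from $\nu_K^{z_K}$. Draw all other answers as fair coins. Let $\lambda$ be the resulting distribution of the record.

Fix a scenario. The groups are independent, so we may couple them with the reference distribution one at a time. A lone cell is owned by the true expert, and its guess is a uniform sign. It therefore has exactly the reference distribution.

Consider a pair in which the true expert owns $K$ and his rival owns $K'$. We can generate $\omega_{K'}\sim\nu_{K'}$ by drawing a uniform sign $z^*$ and then using $\nu_{K'}^{z^*}$. Since $\theta$ is an independent uniform sign, $z_K=\theta m_{K'}$ is uniform and independent of $(z^*,\omega_{K'})$. Thus $(z_K,\omega_K,z^*,\omega_{K'})$ has the reference distribution.

The rival's actual guess is

$$z_{K'}=\theta\,m_K=z_K\,m_K\,m_{K'} .$$

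This equals $z^*$ whenever $m_K=z_K$ and $m_{K'}=z^*$. So the coupling fails on this pair with probability at most $e_K+e_{K'}$. Summing over all pairs proves (a).

(b) Consider the events $\{m_K=\theta\}$, one for each lone cell with its own sign. Under $P_i$ they fail with summable probabilities, so almost surely all but finitely many occur. Under $P_{1-i}$ they are independent and have probability $\frac12$ each, so almost surely infinitely many fail.

(c) On a pair $(\{q\},\{q'\})$, both theories are uniform over the two solutions of $\omega_q\omega_{q'}=\theta$. So they differ only on lone cells. On such a cell, $P_i$ gives the realized answer probability 1 and $P_{1-i}$ gives it probability $\frac12$. By independence, each lone cell in $S_{1-i}^n$ contributes exactly one bit to $\Lambda_i(n)$. ∎
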